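# Polylogarithmic iteration bounds for a long-step interior point method on rectangular assignment and matching problems with random weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the bipartite matching linear program on $n$ vertices in three random models:

- the rectangular assignment problem with a fixed proportional surplus of columns, after expensive pairs are discarded;
- random bipartite graphs of any fixed mean degree;
- arbitrary bipartite graphs of polynomial growth whose bounded weights are perturbed by Gaussian noise of fixed variance.

With high probability, the standard long-step primal–dual method, started in its neighborhood with a polynomially bounded gap, reaches in $(\log n)^{O(1)}$ iterations a point whose nearest-integer rounding is the optimal vertex. On the same instances the predictor–corrector method, started with a large but polynomially bounded gap, needs $n^{1/4+o(1)}$ iterations. Up to logarithmic factors, these are the bounds that Mizuno, Todd and Ye anticipated heuristically. The square assignment problem is not covered.

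*Key words:* Linear programming, interior point methods, unimodular, assignment problem, rounding, average-case analysis.

## 1. Introduction

We study the number of iterations taken by primal–dual interior point methods on the program

$$\text{Maximize } w^{\mathrm T}x\quad\text{subject to } Ax=\mathbf 1,\ x\ge0,$$

where $A$ is the vertex–edge incidence matrix of a bipartite graph, extended by slack columns. The matrix is unimodular, and the vertices of the feasible region are the matchings. Mizuno, Saigal and Orlin [9] proved that, for a unimodular program with integer data and a unique optimum, rounding to the nearest integers gives the optimal vertex once the duality gap is below $\frac12$. This says when a method may stop. Our question is how soon it gets there.

With $N$ variables, the long-step method of Kojima, Mizuno and Yoshise [7] halves the gap in $O(N)$ iterations. The predictor–corrector method of Mizuno, Todd and Ye [10] does so in $O(\sqrt N)$ iterations. For general linear programs, long-step methods can need $\Omega(N^{1/3})$ iterations [14]. Specially modified methods achieve $N^{1/3+o(1)}$ iterations on unit-capacity flow problems [3]. In computations, however, long steps work best, and the iteration count grows very slowly with $N$.

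To explain this, Mizuno, Todd and Ye [10] assumed that the scaled null space is a random subspace at every iteration. They obtained "anticipated" bounds of $O(\log N)$ and $O(N^{1/4})$ iterations per halving for the two methods. That assumption is not derived from a distribution of instances. The rigorous probabilistic analyses known to us bound the accuracy needed for termination or the condition number, and retain a polynomial number of iterations per halving [2, 4, 17]. Sonnevend, Stoer and Zhao [13] obtained bounds of order $N^{1/4}$ for special classes of programs.

We prove both anticipated bounds, up to logarithmic factors, in the three models of the abstract, and we show that the second is tight (Theorem 6). On these instances the worst-case ranking of the two methods is therefore reversed. To our knowledge, this is the first polylogarithmic average-case bound for solving a natural family of linear programs exactly by an unmodified long-step method.

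The proof has a deterministic part and a probabilistic part. First, we define a locality property of finitely many optimal dual solutions. We show that it bounds the $\ell_\infty$ operator norm of the Newton projection at *every* point of the wide neighborhood. Norms of this kind were studied for electrical flows by Kelner and Maymounkov [6]. Second, we prove locality by conditioning on a shortest-path tree. Conditioning on an optimal basis goes back to Dyer, Frieze and McDiarmid [5], and our change of variables adapts the one used by Mordant [11] for the square assignment problem.

Section 2 describes the methods and the models. Section 3 contains the results and their proofs, and Section 4 discusses what remains open.

## 2. Notation and definitions

Let $G=(V,E)$ be a bipartite graph with $n$ vertices, called rows and columns, and with edge weights $w_e>0$. There is a variable $x_f$ for each $f\in E\cup V$, where $x_v$ is the slack at $v$ and $w_v=0$. Put $N=|E|+n$. The two problems are

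$$\text{(P)}\quad \text{Maximize } w^{\mathrm T}x\quad\text{subject to } Ax=\mathbf 1,\ x\ge0,$$

$$\text{(D)}\quad \text{Minimize } \mathbf 1^{\mathrm T}y\quad\text{subject to } z=A^{\mathrm T}y-w\ge0.$$

Thus $z_v=y_v$, and $z_e=y_i+y_j-w_e$ for $e=ij$. Let $\Delta$ be the maximum degree plus one, and let $\omega=\max(1,\max_e w_e)$.

**Assumption 1.** Problem (P) has a unique optimal solution $x^*$.

This holds almost surely in our models. We write $M=\{f:x_f^*=1\}$, and we call an unmatched column *free*.

**The methods.** A feasible pair $(x,z)$ is *interior* if it is strictly positive. Put $\mu=x^{\mathrm T}z/N$. Products, quotients and roots of vectors are taken coordinatewise. For $0<\gamma\le\frac12$ define the sets of interior pairs

$$\mathcal N_\infty(\gamma)=\{\gamma\mu\mathbf 1\le xz\le\gamma^{-1}\mu\mathbf 1\},\qquad \mathcal N_2(\beta)=\{\|xz-\mu\mathbf 1\|_2\le\beta\mu\}.$$

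For example, $x_e=1/(2\Delta)$ for all $e\in E$ and $y=\omega\mathbf 1$ give a point of $\mathcal N_\infty(1/(2\Delta))$.

The Newton direction with parameter $\sigma$ is defined by

$$A\,\delta x=0,\qquad \delta z\in\operatorname{range}A^{\mathrm T},\qquad z\,\delta x+x\,\delta z=\sigma\mu\mathbf 1-xz.$$

A step of length $t$ multiplies $\mu$ by $1-t(1-\sigma)$ and changes the products to

$$(1-t)xz+t\sigma\mu\mathbf 1+t^2\,\delta x\,\delta z.\tag{1}$$

Let $D=\operatorname{diag}(\sqrt{x/z})$, and let $P$ be the orthogonal projection onto the range of $DA^{\mathrm T}$. Then

$$\delta x\,\delta z=(Ph)(h-Ph),\qquad\text{where } h=(\sigma\mu\mathbf 1-xz)/\sqrt{xz}.\tag{2}$$

The *long-step method* fixes $\sigma\in(0,1)$ and takes the longest step $t\le1$ whose segment stays in $\mathcal N_\infty(\gamma)$. The *predictor–corrector method* starts in $\mathcal N_2(\frac14)$. It takes the longest step with $\sigma=0$ that stays in $\mathcal N_2(\frac12)$, and then a full step with $\sigma=1$. The second step stays in $\mathcal N_2(\frac12)$ and ends in $\mathcal N_2(\frac14)$ [10].

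**The models.** Each edge $e$ of a bipartite host graph on $n$ vertices receives an independent weight $w_e$. The graph $G$ consists of the edges of positive weight.

*Model A (rectangular assignment).* Fix $\alpha>0$. There are $k$ rows and $\lceil(1+\alpha)k\rceil$ columns. All pairs have independent costs $c_e$, uniform on $(0,1)$. Put $w_e=1-c_e/\theta$ with $\theta=(\log n)^3/n$. We shall see that, with high probability, $x^*$ is the minimum-cost assignment of all rows for the full cost matrix.

*Model B (sparse random graphs).* Fix $\lambda>0$. Use the same weights with $n/2$ rows, $n/2$ columns and $\theta=2\lambda/n$. This is the bipartite form of the diluted matching problem of [15].

*Model C (smoothed weights).* Fix $C_0,d,\sigma_0>0$. The host is any bipartite graph without isolated vertices in which every ball of radius $\ell\ge1$ has at most $C_0\ell^d$ vertices. The weights are Gaussian, with variance $\sigma_0^2$ and arbitrary means in $[-1,1]$.

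Constants may depend on the fixed parameters. "With high probability" means with probability tending to one as $n\to\infty$.

Let $F_e$ be the distribution function of $w_e$, and let $\rho_e$ be its density on $(0,\infty)$. In each model there is a constant $B$ such that

$$\rho_e(t')\le B\rho_e(t)\quad(0<t\le t'),\qquad \Lambda:=1+\max_v\sum_{e\ni v}\frac{\sup\rho_e}{F_e(0)}=O(\log^3n),\tag{3}$$

where the sum is over host edges. With high probability, $\Delta,\omega\le\log^4n$.

**The residual network.** Add a node $g$ to $V$. Each variable $f$ gives a *forward* arc of length $-w_f$. An edge is directed from its row to its column, the slack of a row $i$ from $i$ to $g$, and the slack of a column $j$ from $g$ to $j$. Each $f\in M$ also gives a *backward* arc, in the opposite direction, of length $w_f$. Every column has exactly one outgoing arc and every row exactly one incoming arc, and these arcs are backward. The network is strongly connected and has no negative cycle.

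Given $y$, put $\phi=y$ on rows, $\phi=-y$ on columns, and $\phi_g=0$. Adding $\phi_a-\phi_b$ to the length of an arc $(a,b)$ gives its *reduced length*. This is $z_f$ on the forward arc of $f$, and $-z_f$ on the backward arc. Hence $y$ is dual optimal if and only if all reduced lengths are nonnegative. In particular, the following potentials give optimal dual solutions:

- the *inward solution* $\phi_a=\operatorname{dist}(g,r)-\operatorname{dist}(a,r)$, where the root $r$ is a row or $g$;
- the *outward solution* $\phi_a=\operatorname{dist}(r,a)-\operatorname{dist}(r,g)$, where the root $r$ is a column or $g$.

Exchanging rows and columns reverses all arcs and exchanges the two kinds of solution.

**Definition.** Let $s\ge1$ and $0<\eta\le1$. The instance is *$(s,\eta)$-local* if, for each of these $n+2$ solutions $\bar z$, every component of the graph $(V,\{e\in E:\bar z_e\le\eta\})$ has at most $s$ vertices.

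For the inward solution with root $r$, we write $z^r$ for the slack vector and $G_r$ for this graph. Every matched edge belongs to $G_r$.

## 3. The main results

Lemma 1 shows that in a local instance all edges of large primal value lie in $G_g$. It is a coordinatewise form of the principle, used in Theorem 6 of [9], that a small gap and a large primal value force a small optimal dual slack. The total gap is replaced by the largest single product $x_fz_f$. Theorem 2 and Corollary 3 turn this into iteration bounds. Theorem 4 is a lower bound for the narrow neighborhood. Theorem 5 proves that the random instances are local, and Theorem 6 collects the consequences.

**Lemma 1.** *Let the instance be $(s,\eta)$-local, and put $K=128s^3\Delta/\eta$. If $(x,z)$ is interior and $x_fz_f\le\nu$ for all $f$, then every edge with $x_e>K\nu$ belongs to $G_g$.*

**Proof.** Since $x\le\mathbf 1$, we may assume $K\nu<1$. Put $\eta_1=\eta/(4s)$ and $\zeta=\max_{f\in M}z_f$. We first argue under the hypothesis $\zeta\le\eta_1$, and remove it at the end.

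Call an arc *easy* if it is backward, or if it is forward with $z_f\le\eta_1$. We claim that at most $s$ vertices can reach a given $v\in V$ by easy paths avoiding $g$.

Otherwise $s+1$ vertices can do so by such paths of at most $s$ arcs. If $v$ is a column, append its outgoing arc to these paths. We obtain easy walks of at most $s+1$ arcs, all ending at a node $r$ that is a row or $g$.

Let $Q$ be one of these walks, and let $Q^*$ be a shortest path with the same ends. The edges of $Q^*$ lie in $G_r$, and deleting $g$ splits $Q^*$ into at most two parts. So $Q^*$ has at most $2s$ arcs. Using reduced lengths with respect to $z$, we find

$$\operatorname{length}(Q)-\operatorname{length}(Q^*)\le(s+1)\eta_1+2s\zeta\le\eta.$$

The left side equals the sum of $z_f^r$ over the forward arcs of $Q$. Hence all edges of $Q$ lie in $G_r$. The $s+1$ vertices then lie in one component of $G_r$, a contradiction. This proves the claim. By symmetry, at most $s$ vertices can be reached from $v$ by easy paths avoiding $g$.

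Now put $\xi_f=x_f$ on the forward arc of each $f\notin M$, and $\xi_f=1-x_f$ on the backward arc of each $f\in M$. This is a nonnegative circulation, and we consider only these arcs. Take an arc $f$ with $\xi_f\ge K\nu/(8s)$. Put $b=\xi_f/(4s\Delta)$, and call an arc *thin* if it carries less than $b$. A forward arc that is not thin has dual slack at most $\nu/b\le\eta_1$, so it is easy.

Let $S$ consist of the vertices that reach the tail of $f$, or are reached from its head, by paths avoiding $g$ and all thin arcs. By the claim, $|S|\le2s$. The thin arcs incident to $S$ therefore carry at most $2s\Delta b=\xi_f/2$ in total.

Decompose $\xi$ into simple cycles. Some cycle through $f$ uses no thin arc incident to $S$. Follow it from $f$ in both directions, stopping at $g$ if it occurs. This shows that the cycle lies in $S\cup\{g\}$ and has no thin arc. In particular it has at most $3s$ arcs. Computing its length once from $z$ and once from $z^g$ gives

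$$\sum_{\text{forward}}z^g_{f'}+\sum_{\text{backward}}z_{f'}=\sum_{\text{forward}}z_{f'}\le\frac{3s\nu}{b}=\frac{12s^2\Delta\nu}{\xi_f}.\tag{4}$$

If $e\notin M$ and $x_e>K\nu$, then (4) gives $z_e^g\le12s^2\Delta/K<\eta$. Since matched edges lie in $G_g$, the lemma follows under our hypothesis.

Inequality (4) also improves the hypothesis. Let $f\in M$. If $x_f\ge\frac12$, then $z_f\le2\nu$. Otherwise $\xi_f>\frac12$, and (4) gives $z_f\le24s^2\Delta\nu$. Hence

$$\zeta\le\eta_1\quad\Longrightarrow\quad\zeta\le24s^2\Delta/K=\tfrac34\eta_1.\tag{5}$$

For each $t\in(0,1]$ there is a unique interior pair with product vector $t\,xz$, and it depends continuously on $t$. This is the weighted central path [8]. All its products are at most $\nu$, so (5) applies to it. Its value $\zeta(t)$ is at most its duality gap, which tends to zero with $t$. By (5), $\zeta(t)$ never lies in $(\frac34\eta_1,\eta_1]$. Continuity gives $\zeta(1)\le\eta_1$, as required. □

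We write $\|P\|_\infty$ for the operator norm of $P$ on $\ell_\infty$.

**Theorem 2.** *If the instance is $(s,\eta)$-local, then at every point of $\mathcal N_\infty(\gamma)$,*

$$\|P\|_\infty\le\kappa:=16s\Delta^3W^4,\qquad\text{where } W=4\omega K/\gamma^2.$$

**Proof.** Put $\nu=\mu/\gamma$ and $d_f=\sqrt{x_f/z_f}$. At each vertex $v$, some incident variable has $x_f\ge1/\Delta$. Hence $y_v\le z_f+w_f\le\Delta\nu+\omega$. It follows that for every variable $f$,

$$d_f=\frac{\sqrt{x_fz_f}}{z_f}\ge d_0:=\frac{\sqrt{\gamma\mu}}{2\omega+2\Delta\nu}.$$

Call the edges of $G_g$ and all slack variables *inner*, and the other edges *outer*. By Lemma 1, an outer edge satisfies

$$d_e=\frac{x_e}{\sqrt{x_ez_e}}\le\frac{\min(1,K\nu)}{\sqrt{\gamma\mu}}\le Wd_0.$$

Multiplying $D$ by a constant does not change $P$, so assume $d_0=1$.

Use the subscripts $0$ and $1$ for inner and outer variables. Put $L=AD^2A^{\mathrm T}$ and $L_0=A_0D_0^2A_0^{\mathrm T}$. After the signs of the coordinates belonging to columns of $G$ are changed, $L$ is a weighted Laplacian plus a diagonal matrix with entries at least one. The maximum principle gives $\|L^{-1}\|_\infty\le1$.

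The orthogonal projection $P_0$ onto the range of $D_0A_0^{\mathrm T}$ is block diagonal. It has one block, of order at most $s\Delta$, for each component of $G_g$. Hence $\|P_0\|_\infty\le\sqrt{s\Delta}$.

Let $\|h\|_\infty\le1$. Write $q=Ph=DA^{\mathrm T}\psi$, where $L\psi=ADh$. Define $\psi^0$ by $L_0\psi^0=A_0D_0h_0$. The slack coordinates of $P_0h_0$ are $d_v\psi_v^0$, so $\|\psi^0\|_\infty\le\sqrt{s\Delta}$. Moreover,

$$L(\psi-\psi^0)=A_1D_1(h_1-D_1A_1^{\mathrm T}\psi^0).$$

The right side has norm at most $3\Delta W^2\sqrt{s\Delta}$. Therefore

$$\|\psi\|_\infty\le\Psi:=4\Delta W^2\sqrt{s\Delta},\qquad \|q_1\|_\infty\le2W\Psi\le\kappa.$$

For the inner variables, note that $L_0\psi=A_0D_0h_0+u$, where $u=A_1D_1(h_1-q_1)$. We have $\|u\|_\infty\le3\Delta W^2\Psi$. Write $u=A_0D_0h'$, where $h'$ is supported on the slack variables and $h'_v=u_v/d_v$. Then $q_0=P_0(h_0+h')$, and

$$\|q_0\|_\infty\le\sqrt{s\Delta}\,(1+3\Delta W^2\Psi)\le\kappa.\qquad\square$$

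The bound $\kappa$ depends neither on $N$ nor on $\mu$.

**Corollary 3.** *Let the instance be $(s,\eta)$-local.*

(a) *Every step of the long-step method has length at least $\sigma\gamma/(4\kappa^2)$.*

(b) *Every predictor step has length at least $1/(5\kappa N^{1/4})$, where $\kappa$ is taken with $\gamma=\frac12$.*

**Proof.** In $\mathcal N_\infty(\gamma)$, the vector $h$ in (2) satisfies $h_f^2\le\mu/\gamma$. Theorem 2 gives $\|\delta x\,\delta z\|_\infty\le2\kappa^2\mu/\gamma$. By (1), both bounds defining $\mathcal N_\infty(\gamma)$ are preserved as long as $2t\kappa^2/\gamma\le\sigma(1-\gamma)$. This proves (a).

For a predictor step, $h_f^2\le\frac54\mu$, so $\|\delta x\,\delta z\|_2\le3\kappa^2\sqrt N\mu$. By (1), the step stays in $\mathcal N_2(\frac12)$ as long as $3t^2\kappa^2\sqrt N\le(1-t)/4$. This proves (b). □

Part (a) also covers the one-sided neighborhood of [7], which omits the upper bound on the products, provided that $\sigma\ge\frac12$ and the starting point lies in $\mathcal N_\infty(\gamma)$. Indeed, (2) gives $\delta x_f\,\delta z_f\le h_f^2/4\le\mu/(4\gamma)$. Since $\sigma(1-\gamma)\ge\frac14$, formula (1) shows that the upper bound is preserved for every $t\le1$.

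**Theorem 4.** *Consider a polygonal path in $\mathcal N_2(\frac12)$ along which $\mu$ does not increase. Suppose that it starts in $\mathcal N_2(\frac14)$ with $\mu\ge10\omega$, and ends at a point whose nearest-integer rounding is $x^*$. Then it has at least $|M\cap E|/(1400n^{3/4})$ segments.*

**Proof.** At the starting point, both ends $v$ of an edge $e$ satisfy $y_v\ge\frac34\mu/(1-x_e)$. Thus

$$x_e\Bigl(\frac{1.5}{1-x_e}-0.1\Bigr)\le\frac{x_ez_e}{\mu}\le1.25,$$

which forces $x_e\le0.47$. The sum of $x_e$ over $M\cap E$ must therefore increase by at least $0.03|M\cap E|$ along the path.

Consider a segment from $(x,z)$ to $(x',z')$, with parameters $\mu$ and $\mu'$. Put $a=(x'-x)/x$ and $b=(z'-z)/z$. Along the segment the parameter is linear. The deviation of the product vector from its mean is therefore quadratic, with leading coefficient $(x'-x)(z'-z)$. Its second difference at $0,\frac12,1$ gives $\|(x'-x)(z'-z)\|_2\le4\mu$. Hence $\|ab\|_2\le8$.

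Define $\epsilon$ by $\mathbf 1+\epsilon=(x'z'/\mu')/(xz/\mu)$. Then $\|\epsilon\|_2\le2$, and $(1+a_f)(1+b_f)\le1+\epsilon_f$. If $a_f>2|\epsilon_f|$, it follows that $|a_fb_f|\ge a_f^2/(2+2a_f)$. In every case,

$$x_f'-x_f\le\max(a_f,0)\le2|\epsilon_f|+2|a_fb_f|^{1/2}+4|a_fb_f|.$$

Sum over the at most $n$ edges of $M$ and apply Hölder's inequality. The increase on one segment is at most $36n^{1/2}+6n^{3/4}\le42n^{3/4}$. □

We now turn to the random instances.

**Theorem 5.** *In each of Models A, B and C there is a constant $C$ such that, with high probability, the instance is $(\log^Cn,\log^{-C}n)$-local.*

**Proof.** Fix an inward solution $y$ with root $r$. Outward solutions are treated by exchanging rows and columns. Only Model A is not symmetric under this exchange, and we treat both of its orientations in Step 2.

The estimates for a fixed root will fail with probability $O(n^{-2})$, apart from exceptional events of probability $o(1)$ that are common to all roots. A union bound therefore covers all $n+2$ solutions.

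*Step 1: the conditional law of the tree.* Distinct simple paths with the same ends use different signed sets of edges of $G$. Almost surely, then, the shortest simple paths to $r$ are unique. They form a tree $T$ on $V\cup\{g\}$, directed to $r$. Call its path from $g$ to $r$ the *trunk*. If $r=g$, the trunk is just $g$.

In $T$, each matched column points to its row. Each free column points to $g$, and so does each unmatched row off the trunk. A matched pair lies either entirely on the trunk or entirely off it.

Let $I$ be the set of matched rows off the trunk, and let $m(i)$ be the column matched to $i$. Given $M$ and the trunk, $T$ is determined by the successors $p(i)$ of the rows $i\in I$. Each $p(i)$ is either $g$ or a column other than $m(i)$. The only restriction is that these choices create no cycle.

Fix $M$ and $T$. The neighbors of $g$ in $T$ have $y_v=0$, and every tree edge $e=ij$ has $w_e=y_i+y_j$. These equations give a linear bijection, of determinant $\pm1$, between the weights of the tree edges and the remaining potentials.

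By complementary slackness, up to a null set, $(M,T)$ occurs exactly when these remaining potentials are positive and every other host edge $ij$ has $w_{ij}\le y_i+y_j$. Thus $(M,T,y)$ has density

$$\prod_{ij\in T}\rho_{ij}(y_i+y_j)\prod_{ij\notin T}F_{ij}(y_i+y_j)\tag{6}$$

with respect to Lebesgue measure on the positive potentials. Given $(M,T,y)$, the weights outside $T$ are independent, each conditioned only on its upper bound.Now condition on $M$, the trunk, and the potentials of all columns and all trunk vertices. Expression (6) factors over the rows. For $i\in I$, write $a=y_{m(i)}$ and $\rho=\rho_{i,m(i)}$. Integrating out $y_i$ shows that the choices $p(i)=g$ and $p(i)=j$ have weights

$$W_{ig}=\rho(a)\Pi_i,\qquad\text{where }\Pi_i=\prod_{l\ne m(i)}F_{il}(y_l),$$

$$W_{ij}=\int_0^\infty\rho(a+t)\,\rho_{ij}(y_j+t)\prod_{l\ne j,m(i)}F_{il}(y_l+t)\,dt.$$

The products run over the host neighbors of $i$. The conditional law of $p$ is therefore that of independent choices with probabilities proportional to these weights, conditioned on having no cycle.

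For the independent choices, let $R(i,i')$ be the probability that $p(i)=m(i')$, where $i,i'\in I$. This defines a Markov chain on $I$, which is absorbed when any other choice is made.

*Step 2: absorption.* We show that there is an $L=O(\log^3n)$ such that

$$\sum_{i'}R(i,i')\le1-\frac1L\ \text{ in all models},\qquad R(i,i')\le\frac Ln\ \text{ in Models A and B}.\tag{7}$$

By (3) we have $\rho(a+t)\le B\rho(a)$. The remaining factors of the integrands, summed over $j$, form the derivative of $\prod_lF_{il}(y_l+t)$. Hence

$$\sum_jW_{ij}\le B\rho(a),\qquad W_{ij}\le B\rho(a)\Pr(w_{ij}>0).$$

So (7) holds whenever all $\Pi_i$ are bounded below by a positive constant. In Models B and C this is immediate from $F_{il}(y_l)\ge F_{il}(0)$.

In Model A there are at least $\alpha k$ free columns, and each has potential zero. All densities are equal and nonincreasing. Comparing integrands gives $W_{ij}\le W_{ij'}$ for every column $j$ and every free column $j'$. A choice of a free column is absorbed, so (7) follows for inward solutions.

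For outward solutions in Model A, the product corresponding to $\Pi_i$ runs over rows. It is at least

$$\exp\Bigl(-2\theta\sum_{\text{rows }i}\max(1-y_i,0)\Bigr).$$

For every optimal dual solution and every free column $j$, we have $y_i\ge w_{ij}$, that is, $\theta(1-y_i)\le c_{ij}$.

For a fixed set $J$ of at least $\alpha k$ columns, $\min_{j\in J}c_{ij}$ is stochastically dominated by an exponential variable of rate $\alpha k$. Consequently

$$\Pr\Bigl(\sum_i\min_{j\in J}c_{ij}>C_1\Bigr)\le2^ke^{-\alpha kC_1/2}.$$

For a large constant $C_1$, a union bound covers all sets $J$. With high probability the product is then at least $e^{-2C_1}$, simultaneously for all optimal dual solutions. For an outward solution this inequality depends only on the data conditioned on in Step 1. So (7) holds in this case too.

*Step 3: the pieces of the tree are small.* A *piece* is a component of $T$ after the trunk, including $g$, is deleted. We show that all pieces have at most $s_1=(\log n)^{O(1)}$ vertices.

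In Model C we use Wilson's theorem [16]. If a rooted spanning forest is drawn with probability proportional to the product of the transition probabilities of an absorbing chain, then the path from a given state has the law of the loop-erased trajectory of the chain. By (7), all these paths have length $O(L\log n)$, except with probability $O(n^{-2})$. Each piece then lies in a host ball of radius $O(L\log n)$, and the growth condition bounds its size.

In Models A and B, (7) gives $R^t(i,i')\le(L/n)(1-1/L)^{t-1}$ for $t\ge1$. By the matrix-tree theorem, the independent choices have no cycle with probability

$$\det(\mathrm{Id}-R)=\exp\Bigl(-\sum_{t\ge1}\frac{\operatorname{tr}R^t}{t}\Bigr)\ge e^{-L^2}.\tag{8}$$

We also have $\sum_{i'}\sum_{t\ge0}R^t(i',i)\le H:=1+L^2$ for every $i$.

Under the independent choices, let $Z_i$ count the rows of $I$ whose path reaches $i$, including $i$ itself. We bound its moments by the tree-graph argument of Aizenman and Newman [1]. For an $\ell$-tuple of rows counted by $Z_i$, the paths up to their first visit to $i$ form a tree. This tree is described by one of at most $(2\ell)^\ell$ binary shapes with $2\ell-1$ segments, some possibly empty. Its arcs have distinct tails, so its probability is the product of their transition probabilities. Summing over the segments, from the leaves inward, contributes at most $H$ for each segment. Hence

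$$\mathrm E\,Z_i^\ell\le(2\ell H^2)^\ell.$$

Take $\ell=\lceil L^2+3\log n\rceil$. By Markov's inequality and (8), the conditional probability that some $Z_i$ exceeds $2e\ell H^2$ is at most $n^{-2}$.

A piece is rooted at a row or at a free column, so it has at most $1+2\Delta\max_iZ_i$ vertices. This proves the required bound.

*Step 4: adding the nearly tight edges.* Condition on $(M,T,y)$, with all pieces of size at most $s_1$. Put $\eta=1/(8s_1\Lambda)$. By Step 1, the host edges outside $T$ belong to $G_r$ independently. Edge $e$ does so with probability at most $\eta\sup\rho_e/F_e(0)$. By (3), these probabilities sum to at most $\frac18$ over the edges incident to any one piece.

Suppose that a given piece lies in a component containing at least $\ell$ pieces after these edges are added. Then it is the root of a tree on $\ell$ pieces. There are at most $4^{\ell-1}$ ordered rooted shapes for this tree, and each has total probability at most $8^{-(\ell-1)}$. Taking $\ell=O(\log n)$, we conclude that, except with probability $O(n^{-2})$, all components of $G_r$ with the trunk deleted have at most $s_2=\ell s_1$ vertices.

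*Step 5: restoring the trunk.* For the two solutions with root $g$ there is nothing to restore. For another inward solution, the trunk is a shortest path starting at $g$. Its edges have zero slack in the outward solution with root $g$, so it contains at most $s_2$ vertices of $V$. Restoring them creates components with at most $s_2(1+\Delta s_2)$ vertices. The same argument applies to outward solutions. □

**Theorem 6.** *In each of Models A, B and C there are constants $C,c>0$ such that, with high probability, the following statements hold simultaneously.*

(a) *Every feasible pair with $x^{\mathrm T}z\le n^{-3}$ gives $x^*$ when $x$ is rounded to the nearest integers. In Model A, $x^*$ is the minimum-cost assignment of all rows for the full cost matrix.*

(b) *For every $\sigma\in(0,1)$, every $\gamma\in(0,\frac12]$, and every starting point in $\mathcal N_\infty(\gamma)$ with $\mu\le n^{10}$, the long-step method reaches this gap within*

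$$\frac{(\gamma^{-1}\log n)^C}{\sigma(1-\sigma)}$$

*iterations.*

(c) *From every starting point in $\mathcal N_2(\frac14)$ with $\mu\le n^{10}$, the predictor–corrector method reaches this gap within $n^{1/4}\log^Cn$ iterations. If initially $\mu\ge10\omega$, it needs at least $cn^{1/4}$ iterations before rounding gives $x^*$.*

**Proof.** Let $\Gamma$ be the difference between the weights of the best and second-best matchings. We use the isolation argument of [12]. For each host edge $e$, the other weights determine a threshold above which $e$ enters the optimal matching. If $e$ distinguishes the two best matchings, then $w_e>0$ and $w_e$ lies within $\Gamma$ of this threshold. Hence

$$\Pr(\Gamma\le t)\le2t\sum_e\sup\rho_e\le2tn\Lambda.$$

With high probability, therefore, $\Gamma>2n^{-3}$.

As in Theorem 1 of [9], write $x$ as a convex combination of vertices. The total coefficient of the nonoptimal vertices is at most $x^{\mathrm T}z/\Gamma<\frac12$. So rounding gives $x^*$.

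For the second assertion of (a), put $\tau=C_2\log n/n$ for a large constant $C_2$. Consider the pairs of cost at most $\tau$. The probability that some set of $t$ rows has fewer than $(1+\alpha/2)t$ neighbors through these pairs is at most

$$\sum_{t\ge1}n^{(2+\alpha/2)t}e^{-\tau t\alpha k/2}=o(1).$$

Suppose that this expansion holds and that some row is unmatched in $x^*$. An alternating search from that row reaches a free column within $O(\log n)$ steps. Augmenting along the resulting path increases the weight by at least $1-O(\tau\log n/\theta)>0$, a contradiction. Thus $x^*$ matches all rows. Any assignment of all rows has weight at most that of its positive edges, and hence at most $w^{\mathrm T}x^*$. Therefore $x^*$ has minimum cost.

By Theorem 5, with high probability $\kappa\le(\gamma^{-1}\log n)^{O(1)}$ for every $\gamma$, and $N\le n\log^4n$. The gap must be reduced by a factor $n^{O(1)}$. Corollary 3 now gives (b) and the upper bound in (c).

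Finally, in each model $G$ has a matching of size $\Omega(n)$ with high probability. For Model A this was just proved. In Model B, a positive fraction of the vertices lie on isolated edges. In Model C, the host has a matching of linear size, and each of its edges is retained with probability bounded away from zero. Since all retained weights are positive, $M\cap E$ is a maximal matching, so it also has size $\Omega(n)$. Each predictor–corrector iteration contributes two segments in $\mathcal N_2(\frac12)$. Theorem 4 gives the lower bound in (c). □

## 4. Concluding remarks

Theorem 2 holds throughout the wide neighborhood. No independence between iterations is needed, and the same estimate is available for other step rules that keep the iterates there. The randomness of the weights is used only to establish properties of the instance before the method starts.

We have not tried to reduce the exponent of $\log n$, which is far larger than computational experience suggests. The constants also deteriorate as $\alpha$ or $\sigma_0$ tends to zero, or as $\lambda$ grows.

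In Model A, the result concerns the program with slack variables from which the expensive pairs have been removed. We make no claim for the formulation that keeps all pairs.

The square assignment problem remains open. Its optimal solution has no free columns, so the absorption estimate (7) is unavailable. It would be interesting to know whether the long-step method still takes polylogarithmically many iterations in that case.
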